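# POWER-OF-TWO POLICIES FOR SUBMODULAR JOINT REPLENISHMENT: A SHORT PROOF OF THE 6% AND 2% BOUNDS

Claude

*Autonomous unpublished manuscript*

We consider the joint replenishment problem with constant demand rates, linear holding costs, no backlogging and a monotone submodular setup cost. Federgruen and Zheng (1992) showed that the best power-of-two policy exceeds a computable lower bound on the cost of all policies by at most about 6% when the base planning period is fixed, and about 2% when it is free. We give a short, self-contained proof with the same bound and the same constants. It rests on one function of one variable. The integral of this function is the lower bound, and its Riemann sum over a geometric grid is exactly the cost of an optimal power-of-two policy. Averaging over the position of the grid gives the 2% bound, and a chord inequality gives the 6% bound. Neither bound requires solving a relaxation, a duality theorem or a rounding analysis. An efficient algorithm and an allocation of the joint costs to the items follow from the same function.

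---

When several items share the fixed cost of an order, their replenishments have to be coordinated, and the best schedule may be irregular even if demand is constant. It is therefore common to restrict attention to *power-of-two policies*, in which every reorder interval equals a base planning period times an integer power of two. Federgruen and Zheng (1992) proved that this restriction costs very little whenever the joint setup cost is monotone and submodular. They exhibited an efficiently computable lower bound on the average cost of every feasible schedule. The best power-of-two policy is within a factor $3/(2\sqrt2)<1.061$ of this bound for any given base period, and within a factor $1/(\sqrt2\ln2)<1.021$ if the base period may be chosen.

The contribution of this paper is a shorter proof of their theorem. Let $K(S)$ be the setup cost of a set $S$ of items, let $H(S)$ be the sum of their holding cost coefficients, and let $N$ be the set of all items. Define

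$$g(t)=\min_{S\subseteq N}\{K(S)/t^2+H(N\setminus S)\}.$$

The proof consists of two facts about $g$ and a comparison between them.

**The Integral.** Every feasible schedule that starts without inventory has average cost at least $\int_0^\infty g(t)\,dt$.

**The Sum.** The best power-of-two policy with base period $\beta$ costs exactly $\sum_a a\,g(\sqrt2a)$, where $a$ runs over the numbers $2^j\beta$ with $j$ integer.

Each fact uses submodularity once. The comparison of the sum with the integral takes a few lines of calculus.

In Section 1, we specify the model and compute the cost of a power-of-two policy. In Section 2, we obtain the sum. In Section 3, we prove the lower bound and both worst case ratios. In Section 4, we compute the bound and the optimal policies, verify that the bound is the one of Federgruen and Zheng, and recover their cost allocation. Section 5 contains a numerical example, and Section 6 compares the proof with earlier ones.

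We end this introduction with the work on which we build. The two constants go back to Jackson, Maxwell and Muckstadt (1985) and Roundy (1985, 1986). Averaging over the base period is Roundy's idea. Queyranne (1985) introduced submodular setup costs, and Federgruen, Queyranne and Zheng (1992) treat them in general networks. The simplest earlier analysis known to us is that of Teo and Bertsimas (2001), who obtain both constants by randomized rounding of a continuous relaxation.

Several of our steps are known. The lower bound combines the greedy vector of Edmonds (1970) with the order counting of Federgruen and Zheng (1992, Theorem 4). Lemma 2 is a special case of the monotonicity theorem of Topkis (1978). Treating a separable convex problem one level set at a time is a standard technique; see Fujishige (1980), Hochbaum and Queyranne (2003), and Bach (2010, Section 6). The direct algorithm of Federgruen and Zheng already solves the minimization that defines $g$ at the points $\sqrt2a$, and our Section 4 reproves results of theirs. What appears to be new is the use of the minimum *values*: the bound and the optimal power-of-two cost are an integral and a Riemann sum of the same function, and both ratios can be read off from this.

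## 1. THE MODEL: THE COST OF A POWER-OF-TWO POLICY AS A SUM OVER LEVELS

Let $N=\{1,\dots,n\}$ be the set of items. Item $i$ has demand rate $d_i>0$ and unit holding cost rate $h_i>0$, and we put $H_i=h_id_i/2$. For $x\in R^N$ and $S\subseteq N$, write $x(S)=\sum_{i\in S}x_i$. As in Federgruen and Zheng, lead times and initial inventories are zero. A schedule of order epochs and quantities is *feasible* if no inventory ever becomes negative.

An order for the set $S$ costs $K(S)$, where $K(\emptyset)=0$ and $K(\{i\})>0$ for all $i$. We assume the following throughout.

**Monotonicity.** $K(A)\le K(B)$ for $A\subseteq B$.

**Submodularity.** For $A\subseteq B$ and $X$ disjoint from $B$,

$$K(B\cup X)-K(B)\le K(A\cup X)-K(A).\tag{1}$$

(The usual definition takes $X$ to be a single item. Adding the items of $X$ one at a time gives (1).)

For $t>0$, define

$$f(S,t)=\frac{K(S)}{t^2}+H(N\setminus S),\qquad g(t)=\min_{S\subseteq N}f(S,t),\qquad L=\int_0^\infty g(t)\,dt.\tag{2}$$

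The function $g$ is continuous and $0<g(t)\le\min\{H(N),K(N)/t^2\}$, so $0<L<\infty$. We call $S$ a *minimizer at $t$* if $f(S,t)=g(t)$. Since $K(S)>0$ for nonempty $S$, the only minimizer at small $t$ is $\emptyset$. Since all $H_i>0$, the only minimizer at large $t$ is $N$.

For a positive vector $T=(T_1,\dots,T_n)$, define the *level sets*

$$S_t(T)=\{i:T_i\le t\}.$$

Given a base period $\beta>0$, let $G_\beta=\{2^j\beta: j\text{ integer}\}$. A *power-of-two policy with base $\beta$* is a vector $T$ with all $T_i\in G_\beta$. It orders $d_iT_i$ units of item $i$ at times $0,T_i,2T_i,\dots$. Let $C(T)$ be its long-run average cost, and let $P(\beta)$ be the infimum of $C(T)$ over these policies.

**Lemma 1.** *For every power-of-two policy $T$ with base $\beta$,*

$$C(T)=\sum_{a\in G_\beta}a\,f(S_a(T),\sqrt2a).\tag{3}$$

**Proof.** Write $S_a=S_a(T)$ and $\bar T=\max_iT_i$. For $a\in G_\beta$ with $a<\bar T$, the odd multiples of $a$ occur with frequency $1/(2a)$, and the set ordered at each of them is $S_a$. The remaining orders are placed at the multiples of $\bar T$. They have frequency $1/\bar T=\sum_{a\ge\bar T}1/(2a)$ and consist of $N$, which equals $S_a$ for $a\ge\bar T$. The average setup cost is therefore $\sum_aK(S_a)/(2a)$.

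Since $T_i=\sum_{a<T_i}a$, the average holding cost is $\sum_iH_iT_i=\sum_a aH(N\setminus S_a)$. Adding the two costs gives (3). ∎

## 2. A CHARACTERIZATION THEOREM: THE OPTIMAL COST AS A RIEMANN SUM

The terms of (3) can be minimized one at a time, because minimizers are automatically nested.

**Lemma 2.** *If $A$ is a minimizer at $s$, $B$ is a minimizer at $t$, and $s<t$, then $A\subseteq B$.*

**Proof.** Let $X=A\setminus B$. Then

$$t^2H(X)\le K(B\cup X)-K(B)\le K(A)-K(A\cap B)\le s^2H(X).$$

The first inequality is $f(B,t)\le f(B\cup X,t)$, the second is (1), and the third is $f(A,s)\le f(A\cap B,s)$. Since $s<t$, we get $H(X)=0$, so $X=\emptyset$. ∎

**Theorem 1.** (Characterization Theorem) *For every $\beta>0$, an optimal power-of-two policy with base $\beta$ exists, and*

$$P(\beta)=\sum_{a\in G_\beta}a\,g(\sqrt2a).\tag{4}$$

*A policy $T$ with base $\beta$ is optimal if and only if $S_a(T)$ is a minimizer at $\sqrt2a$ for every $a\in G_\beta$.*

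**Proof.** By (3), $C(T)$ is at least the sum in (4), with equality exactly under the stated condition. To meet the condition, choose any minimizer $M_a$ at $\sqrt2a$ for each $a\in G_\beta$. By Lemma 2, these sets increase from $\emptyset$ to $N$. Hence $T_i=\min\{a:i\in M_a\}$ defines a policy with $S_a(T)=M_a$ for all $a$. ∎

## 3. THE LOWER BOUND AND THE TWO WORST CASE RATIOS

Since $1/T_i=\int_{T_i}^\infty t^{-2}dt$ and $T_i=\int_0^{T_i}dt$, every positive vector $T$ and every $k\in R^N$ satisfy

$$\sum_{i\in N}\Big(\frac{k_i}{T_i}+H_iT_i\Big)=\int_0^\infty\Big[\frac{k(S_t(T))}{t^2}+H(N\setminus S_t(T))\Big]dt.\tag{5}$$

**Theorem 2.** (Lower Bound Theorem) *For every $\tau>0$, every feasible schedule costs at least $\tau L$ over $[0,\tau)$. In particular, its long-run average cost is at least $L$.*

**Proof.** We may assume that finitely many orders are placed in $[0,\tau)$, since otherwise the cost is infinite. Let $J_i$ be the number of them that include item $i$, and put $T_i=\tau/J_i$. Each item is ordered at time $0$, so its orders cut $[0,\tau)$ into $J_i$ intervals. At any moment, its stock must cover the demand until the end of the current interval. An interval of length $\ell$ thus has holding cost at least $H_i\ell^2$. By the Cauchy–Schwarz inequality, the holding cost of item $i$ is at least $H_i\tau^2/J_i=\tau H_iT_i$.

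Number the items so that $T_1\le\dots\le T_n$, and let

$$k_i=K(\{1,\dots,i\})-K(\{1,\dots,i-1\}).$$

If a set $A$ is built up in increasing order of index, then by (1) each item $i\in A$ adds at least $k_i$ to its cost. Hence $K(A)\ge k(A)$, and the total setup cost is at least $\sum_ik_iJ_i=\tau\sum_ik_i/T_i$.

The total cost divided by $\tau$ is therefore at least the left side of (5). Each level set $S_t(T)$ is an initial segment of $1,\dots,n$, so $k(S_t(T))=K(S_t(T))$. The integrand in (5) is thus $f(S_t(T),t)$, which is at least $g(t)$. ∎

It remains to compare the sum (4) with the integral $L$.

**Theorem 3.** (Worst Case Ratios)

a. *For every $\beta>0$, $\;P(\beta)\le\dfrac{3}{2\sqrt2}\,L<1.061\,L$.*

b. *For some $\beta\in[1,2]$, $\;P(\beta)\le\dfrac{1}{\sqrt2\ln2}\,L<1.021\,L$.*

**Proof.** a. Let $b>0$ and $t\in[b,2b]$. Then

$$\frac1{t^2}=\frac{\theta}{b^2}+\frac{1-\theta}{(2b)^2},\qquad\text{where }\theta=\frac13\Big(\frac{4b^2}{t^2}-1\Big)\in[0,1].$$

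Every $f(S,t)$ is affine in $1/t^2$, so $g(t)\ge\theta g(b)+(1-\theta)g(2b)$. Since $\int_b^{2b}\theta\,dt=b/3$, integration gives

$$\int_b^{2b}g(t)\,dt\ge\tfrac13\big[b\,g(b)+2b\,g(2b)\big].$$

Sum over $b=\sqrt2a$ with $a\in G_\beta$. The intervals $[b,2b)$ partition $(0,\infty)$, and each grid point is an endpoint twice. By (4),

$$L\ge\frac23\sum_{a\in G_\beta}\sqrt2a\,g(\sqrt2a)=\frac{2\sqrt2}{3}P(\beta).$$

b. Integrate the nonnegative series (4) term by term, substituting $a=2^j\beta$:

$$\int_1^2P(\beta)\,\frac{d\beta}{\beta}=\sum_{j=-\infty}^{\infty}\int_{2^j}^{2^{j+1}}g(\sqrt2a)\,da=\frac{L}{\sqrt2}.$$

The measure $d\beta/\beta$ has mass $\ln2$ on $[1,2]$. The mean of $P$ is therefore exactly $L/(\sqrt2\ln2)$, and $P$ cannot exceed its mean everywhere. ∎

This completes the proof of the 6% and 2% guarantees.

## 4. COMPUTING THE BOUND: AN ALGORITHM AND A COST ALLOCATION

Define the *threshold* of item $i$ by

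$$T_i^*=\inf\{t:\text{some minimizer at }t\text{ contains }i\}\in(0,\infty).$$

No minimizer at $t<T_i^*$ contains $i$, and by Lemma 2 every minimizer at $t>T_i^*$ does. If $t$ is not a threshold, the minimizer at $t$ is therefore unique. By continuity in $t$,

$$\{i:T_i^*<t\}\text{ and }\{i:T_i^*\le t\}\text{ are minimizers at every }t>0.\tag{6}$$

The thresholds are found by calling the following procedure with $(U,V)=(\emptyset,N)$. It is a form of the decomposition algorithm of Fujishige (1980) and Groenevelt (1991), which Federgruen and Zheng also use.

**SPLIT$(U,V)$: Procedure for the Thresholds**

*Step 1.* Let $t^2=[K(V)-K(U)]/H(V\setminus U)$, and find a minimizer $W$ at $t$.

*Step 2.* If $f(W,t)=f(U,t)$, output the threshold $t$ for all $i\in V\setminus U$. Otherwise, call SPLIT$(U,W)$ and SPLIT$(W,V)$.

**Theorem 4.** *SPLIT computes $T^*$ with at most $2n-1$ minimizations of a submodular function.*

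**Proof.** We show that in every call, $U\subsetneq V$, and $U$ and $V$ are minimizers at some points $s$ and $u$, respectively, with $s<u$. This holds in the first call. The difference

$$f(V,x)-f(U,x)=[K(V)-K(U)]/x^2-H(V\setminus U)$$

is nonnegative at $x=s$ and nonpositive at $x=u$. Its unique positive zero, which is the $t$ of Step 1, thus lies in $[s,u]$.

If $f(W,t)=f(U,t)$, then both $U$ and $V$ are minimizers at $t$, so every item of $V\setminus U$ has threshold $t$. Otherwise neither is a minimizer at $t$. Then $s<t<u$, and Lemma 2 gives $U\subsetneq W\subsetneq V$, as required.

The calls form a binary tree whose leaves partition $N$ into nonempty sets $V\setminus U$. Hence there are at most $2n-1$ calls. Each minimizes the submodular function $K(S)-t^2H(S)$. ∎

A rational-valued submodular function given by an evaluation oracle can be minimized in polynomial time (Grötschel, Lovász and Schrijver 1981). This is the only result that we use without proof, and we need it only to conclude that SPLIT is polynomial for rational data.

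Federgruen and Zheng define their bound as $c^*=\min_{T>0}\max_{k\in\mathbf K}\Phi(T,k)$, where $\Phi(T,k)$ is the left side of (5) and

$$\mathbf K=\{k\ge0:k(S)\le K(S)\text{ for all }S\subseteq N\}.$$

**Theorem 5.** *Let $k_i^*=H_i(T_i^*)^2$. Then $k^*\in\mathbf K$, $k^*(N)=K(N)$, and*

$$g(t)=\sum_{i\in N}\min\{k_i^*/t^2,\,H_i\}.\tag{7}$$

*Moreover, $(T^*,k^*)$ is a saddle point of $\Phi$, and $c^*=L=2\sum_iH_iT_i^*$.*

**Proof.** Let $t_1<\dots<t_M$ be the distinct thresholds, and put $U_0=\emptyset$ and $U_l=S_{t_l}(T^*)$. By (6), both $U_{l-1}$ and $U_l$ are minimizers at $t_l$. For $A\subseteq N$ and $X_l=A\cap(U_l\setminus U_{l-1})$, it follows that

$$k^*(X_l)=t_l^2H(X_l)\le K(U_{l-1}\cup X_l)-K(U_{l-1})\le K(A\cap U_l)-K(A\cap U_{l-1}),$$

where the last step is (1). Both inequalities are equalities when $A\supseteq U_l$. Summing over $l$ gives $k^*(A)\le K(A)$ for all $A$, and $k^*(U_l)=K(U_l)$ for all $l$.

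Substituting these equalities into $g(t)=f(S_t(T^*),t)$ gives (7). Integrating (7) gives $L=2\sum_i\sqrt{k_i^*H_i}=2\sum_iH_iT_i^*$. Finally, for all $k\in\mathbf K$ and $T>0$,

$$\Phi(T^*,k)\le\int_0^\infty f(S_t(T^*),t)\,dt=L\le\Phi(T,k^*),$$

by (5), (6) and the inequality of arithmetic and geometric means. Thus $(T^*,k^*)$ is a saddle point with value $L$. ∎

The thresholds also give the optimal policies, by the rounding rule of Federgruen and Zheng.

**Corollary 1.** *For fixed $\beta$, let $T_i$ be the element of $G_\beta$ with $T_i/\sqrt2\le T_i^*<\sqrt2\,T_i$. Then $T$ is an optimal power-of-two policy with base $\beta$. For variable $\beta$, an optimal power-of-two policy exists and is found among at most $n+1$ candidates computed from $T^*$.*

**Proof.** For $a\in G_\beta$, we have $S_a(T)=\{i:T_i^*<\sqrt2a\}$. The first claim follows from (6) and Theorem 1.

Since $G_{2\beta}=G_\beta$, it suffices to vary $\beta$ over $[1,2)$. Write the rounded policy as $\beta v$, where each $v_i$ is a power of two. Each $v_i$ changes at most once in this range, so at most $n+1$ vectors $v$ occur. For every $x>0$, the power-of-two policy $xv$ costs $A_v/x+B_vx$, where $A_v$ and $B_v$ are the average setup and holding costs of $v$. Take $x=\sqrt{A_v/B_v}$. The best of the resulting candidates costs at most $P(\beta)$ for every $\beta$. ∎

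**Corollary 2.** *The model with separable setup costs $k^*(S)$ has the same lower bound $L$ and the same optimal costs $P(\beta)$ as the original model. For a fixed or a variable base period, the policy of Corollary 1 is optimal in both.*

**Proof.** The separable model satisfies the assumptions of Section 1. By (7), it has the same function $g$ and the same thresholds. Apply Theorem 1 and Corollary 1. ∎

**Remark.** Corollary 2 is the equivalence stated in Corollary 2 of Federgruen and Zheng. Their abstract says further that the two models have the same *sets* of optimal policies. For fixed $\beta$, this holds when no threshold lies in $\sqrt2\,G_\beta$, since each model then has a unique optimum by Theorem 1. It can fail under ties. Take $n=2$, $H=(1,1)$, $\beta=1$ and $K(S)=1$ for all nonempty $S$, so that $k^*=(1/2,1/2)$ and $P(1)=3$. The policy $(1/2,1)$ costs $3$ in the separable model and $3.5$ in the original one.

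## 5. AN ILLUSTRATION WITH THREE ITEMS

**Example 1.** Let $H=(2,2,1)$ and $K(S)=\max_{i\in S}K_i$, with $(K_1,K_2,K_3)=(3,4,13)$. The first call of SPLIT has $t^2=13/5$ and finds $W=\{1,2\}$. The next two calls stop at $t=1$ and $t=3$. Thus $T^*=(1,1,3)$, $k^*=(2,2,9)$, and

$$g(t)=\min\{5,\;4/t^2+1,\;13/t^2\},\qquad L=14.$$

For $\beta=1$, the terms of (4) with $a\le1/2$, $a=1$, $a=2$ and $a\ge4$ contribute $5$, $3$, $3$ and $13/4$, respectively. Hence $P(1)=14.25$, which is the cost of the policy $(1,1,4)$ and exceeds $L$ by 1.8%. With a variable base period, the optimal policy is $x(1,1,4)$ with $x\approx0.884$. It costs $2\sqrt{50}\approx14.14$, which exceeds $L$ by 1.0%.

## 6. A COMPARISON WITH EARLIER PROOFS

The earlier proofs known to us set up a continuous relaxation, show that it bounds all schedules, and round its solution.

Federgruen and Zheng analyze the relaxation through polymatroid theory, a saddle point characterization and the correctness of a decomposition algorithm. They refer to Roundy (1986) for the 2% bound and to Zheng (1987) for the optimality of the rounded policy. Their route can be shortened by constructing the sets $U_l$ directly as minimum ratio sets, in the manner of Fujishige (1980). One must then still prove that the ratios increase and that the allocation $k^*$ is feasible, and analyze the rounding of each cluster. In the present proof, the clusters and the allocation are consequences and play no part in Theorems 1–3.

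Teo and Bertsimas (2001) simplify the rounding step. They round a relaxed solution at random, using one scheme for a fixed base period and another for a variable one, and check that the order of the intervals is preserved. Such an argument compares a policy with the relaxation. The validity of the relaxation and its solution are separate steps, and the argument does not by itself identify the best power-of-two policy.

Here the bound is given by the formula (2), and the optimal cost by the formula (4). No solution is rounded and no distribution has to be designed for the fixed base period. The 6% bound uses only the concavity of $g$ in $1/t^2$, and the 2% bound is a change of variables. The nesting property behind (4) also yields the algorithm and the optimal policies.
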